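# A Short Proof of the Limiting Performance of Ridge Portfolios with Noisy Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartea, Jin, and Shi derive the high-dimensional limits of the expected return, leverage, R-square, and Sharpe ratio of a ridge timing strategy whose features are measured with error. We give a short, self-contained proof of their theorem at full strength: the covariance matrices are general and may be singular, and the data need only four moments. The main difficulty is the leverage, which they compute from a double sum by removing two observations at a time. We factor a difference of squares and remove one observation. The proof invokes no limit theorem or norm bound for random matrices.

**Keywords:** Ridge regression, measurement error, leave-one-out, Sharpe ratio

**JEL classification:** C13, C55, G11

## 1 Introduction

Return forecasts now often use as many features as there are observations, and exact formulas for their performance guide the choice of model size. Kelly et al. (2024), henceforth KMZ, derive such formulas when features are observed perfectly. Cartea et al. (2025), henceforth CJS, extend them to features observed with noise. The formulas in Theorem 1 of CJS are compact, but their proof rests on fourteen lemmas. How much of this apparatus does the result need?

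A one-dimensional example shows why noise complicates the analysis. Let the true feature $X$ and the error $Y$ be independent random signs, and suppose the investor sees $X+Y$. Projecting $X$ on $X+Y$ leaves the residual $(X-Y)/2$, which vanishes exactly when the observed feature does not. Thus, the residual is uncorrelated with the regressor but depends on it, and results for regressions with independent errors do not apply. One then faces sums over pairs of dates in which residuals and features are entangled. *Can one compute the performance of the strategy without ever forming these sums?*

This paper shows that one can, with two simplifications. First, we compare the ridge estimator $\hat\beta$ with a vector $u$ that does not involve the realized returns, and we write the difference of their leverages as the product of $\hat\beta-u$ and $\hat\beta+u$. The vector $\hat\beta+u$ responds to the removal of an observation by the same rank-one rule as $\hat\beta$. One application of this rule gives all three terms of the leverage formula. Second, we hold the true coefficients fixed until the last step. They are then averaged against deterministic matrices only, so we need no bound on the norm of a sample covariance matrix.

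A large literature computes the limiting risk of ridge regression when the errors are independent of the features; see Dobriban and Wager (2018), Wu and Xu (2020), and Hastie et al. (2022). For dependent residuals, the closest work is Patil and Du (2023), whose method is also used by Dang et al. (2026). They split the response into a linear projection and a residual, bound linear and off-diagonal quadratic forms in the residuals, and apply deterministic equivalents for resolvents. They assume more than four moments, a covariance matrix bounded away from zero, and whitened features with i.i.d. coordinates. None of these is assumed by CJS, and our proof uses none of those three steps.

Our tools come from the leave-one-out literature. Mourtada and Rosasco (2022) combine exchangeability with the Sherman–Morrison formula to obtain upper bounds on the risk of well-specified ridge regression, and we use the same combination to obtain exact limits. El Karoui (2013) applies the Efron–Stein inequality to the squared norm of a penalized estimator, as we do to the leverage. The proof of our Proposition 1 is the classical resolvent argument (Silverstein and Bai, 1995; Bai and Zhou, 2008; Yaskov, 2016). The formula for $\xi$ there appears in Ledoit and Péché (2011), and Dobriban and Wager (2018) differentiate such limits in the ridge parameter. KMZ and CJS also use the standard moment identity in our Lemma 1. The step that we have not seen elsewhere is the factorization through $\hat\beta+u$.

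Section 2 describes the model, and Section 3 records how the ridge estimator changes when one observation is removed. Section 4 states the results and compares our proof with the original. Section 5 concludes, and Appendix A contains the proofs.

## 2 Model

### 2.1 Returns and features

The excess return $R_{t+1}$, the true features $F_t\in\mathbb R^P$, and the observed features $\tilde F_t\in\mathbb R^P$ satisfy

$$R_{t+1}=F_t^\intercal\beta+\epsilon_{t+1},\qquad F_t=\Psi^{1/2}X_t,\qquad \tilde F_t=F_t+\Phi^{1/2}Y_t,\tag{1}$$

where $\Psi$ and $\Phi$ are deterministic, symmetric, and positive semidefinite. The observed features have covariance $\tilde\Psi=\Psi+\Phi$. The sample size is $T$, and all limits are taken as $P,T\to\infty$ with $P/T\to c\in(0,\infty)$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1.** *There is a constant $K$ such that the following hold.*

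*(a) The vectors $Z_t=(X_t,Y_t,\epsilon_{t+1})\in\mathbb R^{2P+1}$ are i.i.d. over $t$. Their coordinates are independent, with mean zero, variance one, and fourth moments at most $K$.*

*(b) The vector $\beta$ is independent of $(Z_t)_t$. Its coordinates are i.i.d., with mean zero, variance $b_{*,P}/P$, and fourth moment at most $K/P^2$, where $b_{*,P}\to b_*>0$.*

**Assumption 2.** *The norm $\|\tilde\Psi\|$ is bounded, the eigenvalue distribution of $\tilde\Psi$ converges weakly to a distribution $\tilde H$, and $P^{-1}\operatorname{tr}\Psi\to\psi_{*,1}$.*

These are Assumptions 1 and 2 of CJS, without their condition that third moments vanish. We state independence in the form that their proofs use, where mixed fourth moments factorize and the innovation is independent of the features. Note that $\|\Psi\|\le\|\tilde\Psi\|$.

### 2.2 Timing strategy and performance measures

The investor computes an estimate $\hat\beta$ from the dates $1,\dots,T$ and takes the position $\hat\pi_t=\tilde F_t^\intercal\hat\beta$ at date $t=T+1$. Then $\hat\pi_t=p^\intercal Z_t$ and $R_{t+1}=r^\intercal Z_t$, where

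$$p=(\Psi^{1/2}\hat\beta,\ \Phi^{1/2}\hat\beta,\ 0),\qquad r=(\Psi^{1/2}\beta,\ 0,\ 1).\tag{2}$$

As in CJS, expectations given $\hat\beta$ are also conditional on $\beta$. Put

$$g=\Psi\beta,\qquad \sigma^2=1+\beta^\intercal\Psi\beta .$$

The expected return, the leverage, and the second moment of the asset return are

$$\mathbb E[\hat\pi_tR_{t+1}\mid\hat\beta]=p^\intercal r=g^\intercal\hat\beta,\qquad \mathbb E[\hat\pi_t^2\mid\hat\beta]=\|p\|^2=\hat\beta^\intercal\tilde\Psi\hat\beta,\qquad \mathbb E[R_{t+1}^2\mid\hat\beta]=\|r\|^2=\sigma^2.\tag{3}$$

The out-of-sample R-square and the Sharpe ratio are

$$\mathrm R^2=1-\frac{\mathbb E[(R_{t+1}-\hat\pi_t)^2\mid\hat\beta]}{\sigma^2}=\frac{2g^\intercal\hat\beta-\hat\beta^\intercal\tilde\Psi\hat\beta}{\sigma^2},\qquad \mathrm{SR}=\frac{\mathbb E[\hat\pi_tR_{t+1}\mid\hat\beta]}{\sqrt{\mathbb E[(\hat\pi_tR_{t+1})^2\mid\hat\beta]}}.\tag{4}$$

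## 3 Ridge regression

Write $x_\tau=\tilde F_\tau$ and $y_\tau=R_{\tau+1}$. For a ridge parameter $z>0$, the estimator is

$$\hat\beta=\frac1T\sum_{\tau=1}^TG\,x_\tau y_\tau,\qquad G=(zI+S)^{-1},\qquad S=\frac1T\sum_{\tau=1}^Tx_\tau x_\tau^\intercal.\tag{5}$$

Let $(x,y)=(x_1,y_1)$. A subscript "$-$" means that the term $\tau=1$ is dropped from the sums in (5), while the factor $1/T$ is kept. Both $G$ and $G_-$ have norm at most $1/z$. Because $G^{-1}-G_-^{-1}=xx^\intercal/T$,

$$G-G_-=-\frac1T\,Gx\,x^\intercal G_-.\tag{6}$$

Define the scalars

$$\alpha=\frac1{1+x^\intercal G_-x/T},\qquad \rho=\frac1T\,x^\intercal G\tilde\Psi Gx.$$

Apply (6) to $x$, and then to $T^{-1}\sum_{\tau\ge2}x_\tau y_\tau$, to obtain the usual updating rules

$$Gx=\alpha\,G_-x,\qquad \hat\beta-\hat\beta_-=\frac1T\,Gx\,(y-x^\intercal\hat\beta_-).\tag{7}$$

Finally, $z\|Gx\|^2\le x^\intercal Gx=T(1-\alpha)$. Hence, for every sample,

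$$0<\alpha\le1,\qquad \|Gx\|^2\le T/z,\qquad 0\le\rho\le\|\tilde\Psi\|/z.\tag{8}$$

## 4 Limiting performance of ridge regression

### 4.1 Two scalar limits

We first identify the limits of $\alpha$ and $\rho$.

**Proposition 1.** *Under Assumptions 1 and 2, for every $z>0$ the trace $P^{-1}\operatorname{tr}G$ converges in probability to a constant $m(-z;c)$. The function*

$$\xi=\xi(z;c)=\frac{1-z\,m(-z;c)}{c^{-1}-1+z\,m(-z;c)}\tag{9}$$

*is well defined, nonnegative, and differentiable in $z$. Moreover, in $L^2$,*

$$\alpha\to\theta:=\frac1{1+\xi},\qquad \rho\to\nu:=\xi+z\,\frac{\partial\xi}{\partial z}.$$

The formulas of CJS contain two more traces, whose convergence they assume.

**Assumption 3.** *The limits*

$$\xi_\Psi=\lim T^{-1}\operatorname{tr}\big(\mathbb E[G]\,\Psi^2\big),\qquad \eta_\Psi=\lim T^{-1}\operatorname{tr}\big(\mathbb E[G\tilde\Psi G]\,\Psi^2\big)$$

*exist.*

### 4.2 Asymptotic results

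The next proposition is the core of the proof. It gives the expected return and the leverage for fixed coefficients.

**Proposition 2.** *Suppose that Assumptions 1(a) and 2 hold and that $\beta$ is deterministic, with $\|\beta\|$ bounded as $P\to\infty$. Let $u=\theta\,Gg$. Then, in $L^2$,*

$$g^\intercal\hat\beta-\mathbb E[g^\intercal u]\to0,\qquad \hat\beta^\intercal\tilde\Psi\hat\beta-\mathbb E[u^\intercal\tilde\Psi u]-\nu\,\big(\sigma^2-2\,\mathbb E[g^\intercal u]\big)\to0.$$

Averaging over $\beta$ leads to the main result.

**Theorem 1** (CJS, Theorem 1). *Under Assumptions 1, 2, and 3, the following limits hold in probability:*

$$\mathbb E[\hat\pi_tR_{t+1}\mid\hat\beta]\to\mathcal E=\frac{b_*c^{-1}\xi_\Psi}{1+\xi},\tag{10}$$

$$\mathbb E[\hat\pi_t^2\mid\hat\beta]\to\mathcal L=(1+b_*\psi_{*,1})\,\nu+\frac{b_*c^{-1}\eta_\Psi}{(1+\xi)^2}-\frac{2\,b_*c^{-1}\,\nu\,\xi_\Psi}{1+\xi},\tag{11}$$

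$$\mathbb E[(\hat\pi_tR_{t+1})^2\mid\hat\beta]\to\mathcal V=2\,\mathcal E^2+(1+b_*\psi_{*,1})\,\mathcal L,\tag{12}$$

$$\mathrm R^2\to\frac{2\,\mathcal E-\mathcal L}{1+b_*\psi_{*,1}},\qquad \mathrm{SR}\to\frac{\mathcal E}{\sqrt{\mathcal V}}.\tag{13}$$

Here, as in CJS, the formula for the Sharpe ratio presupposes $\mathcal V>0$. We also prove that this holds unless $\tilde H$ is the point mass at zero, in which case the formula reads $0/0$.

### 4.3 A note on the simplification

The leverage is quadratic in $\hat\beta$, so expanding both factors with (5) creates a sum over pairs of dates. We expand only one factor. The other is symmetric in the observations, so the expected sum reduces to a single term, which (7) evaluates. The table shows the effect on each part of the argument.

| Step | CJS | This paper |
|---|---|---|
| Limit $\xi$ | A cited spectral limit theorem and the Burkholder–Davis–Gundy inequality | Derived from one trace identity, (17) |
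| Averaging over $\beta$ | Against random matrices, using a cited norm bound | Against three deterministic matrices |
| Leverage | Split into signal and innovation parts, then diagonal and off-diagonal sums, then four leave-two-out terms | One leave-one-out computation, (22) |
| Second moment | Three more lemmas and another expansion of $\hat\beta$ | The identity (16) and a bound that does not expand $\hat\beta$ |

## 5 Conclusion

We derived the limiting performance of the ridge timing strategy from a rank-one update, a fourth-moment identity, and the Efron–Stein inequality. The computation of the limits never separates returns into a linear signal and a residual, so the dependence that measurement error creates needs no special treatment. The argument also shows that the third-moment conditions of CJS are unnecessary, and it gives the expected return and leverage for every bounded sequence of fixed coefficients.

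## A Proofs

We use the Efron–Stein inequality in the following form (Efron and Stein, 1981; Boucheron et al., 2013, Theorem 3.1). If $f$ is a symmetric function of the i.i.d. vectors $Z_1,\dots,Z_T$ and $f_-$ is any function of $Z_2,\dots,Z_T$, both square integrable, then

$$\operatorname{Var}f\le T\,\mathbb E[(f-f_-)^2].\tag{14}$$

In particular, $\operatorname{Var}f\to0$ whenever $T(f-f_-)$ is bounded in $L^2$.

### A.1 Proof of Proposition 1

We begin with two elementary lemmas.

**Lemma 1.** *Let $U$ have independent coordinates with mean zero, variance one, and fourth moments $\kappa_i\le K$. For every deterministic square matrix $A$ and vectors $a,b$,*

$$\operatorname{Var}(U^\intercal AU)\le(K+2)\|A\|_F^2,\tag{15}$$

$$\mathbb E[(a^\intercal U)^2(b^\intercal U)^2]=2(a^\intercal b)^2+\|a\|^2\|b\|^2+\sum_i(\kappa_i-3)a_i^2b_i^2.\tag{16}$$

*In particular, $\mathbb E[(a^\intercal U)^4]\le(K+3)\|a\|^4$.*

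*Proof.* For symmetric $A$, we have $U^\intercal AU-\operatorname{tr}A=\sum_iA_{ii}(U_i^2-1)+2\sum_{i<j}A_{ij}U_iU_j$. The variables $U_i^2-1$ and $U_iU_j$ are pairwise uncorrelated, with variances $\kappa_i-1$ and $1$. Hence, for symmetric $A$ and $B$,

$$\operatorname{Cov}(U^\intercal AU,\,U^\intercal BU)=2\operatorname{tr}(AB)+\sum_i(\kappa_i-3)A_{ii}B_{ii}.$$

For (15), replace both matrices by $(A+A^\intercal)/2$. For (16), take $A=aa^\intercal$ and $B=bb^\intercal$. □

Note that $x=DZ_1$, where $D=(\Psi^{1/2},\Phi^{1/2},0)$ satisfies $DD^\intercal=\tilde\Psi$. Thus, Lemma 1 applies to linear and quadratic forms in $x$.

**Lemma 2.** *Let $M$ be deterministic with $\|M\|$ bounded. Let $B=GM$ or $B=GMG$, and let $B_-$ be the same matrix with $G_-$ in place of $G$. Then $\operatorname{Var}(T^{-1}\operatorname{tr}B)\to0$, and*

$$T^{-1}x^\intercal B_-x-T^{-1}\mathbb E\operatorname{tr}(B\tilde\Psi)\to0\quad\text{in }L^2.$$

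*Proof.* By (6), $B-B_-$ has rank at most two, and its norm is bounded. Therefore, $\operatorname{tr}(B-B_-)$ and $\operatorname{tr}((B-B_-)\tilde\Psi)$ are bounded. By (14), the variances of $T^{-1}\operatorname{tr}B$ and $T^{-1}\operatorname{tr}(B\tilde\Psi)$ tend to zero.

The vector $x$ is independent of $B_-$. Given $B_-$, the form $T^{-1}x^\intercal B_-x$ has mean $T^{-1}\operatorname{tr}(B_-\tilde\Psi)=T^{-1}\operatorname{tr}(B\tilde\Psi)+O(1/T)$. By (15), its conditional variance is at most $(K+2)\|D^\intercal B_-D\|_F^2/T^2=O(P/T^2)$. □

*Proof of Proposition 1.* Put $\xi_T=T^{-1}\mathbb E\operatorname{tr}(G\tilde\Psi)$, which is nonnegative and bounded, and put $\theta_T=1/(1+\xi_T)$. The map $s\mapsto1/(1+s)$ is Lipschitz on $[0,\infty)$, so Lemma 2 gives $\alpha-\theta_T\to0$ in $L^2$.

*The limit of $\alpha$.* Let $M$ be deterministic with bounded norm. By symmetry among the observations and (7), $\mathbb E\operatorname{tr}(SGM)=\mathbb E[x^\intercal GMx]=\mathbb E[\alpha\,x^\intercal G_-Mx]$. Because $I=zG+SG$, Lemma 2 yields

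$$T^{-1}\operatorname{tr}M=T^{-1}\mathbb E\operatorname{tr}\big(GM(zI+\theta_T\tilde\Psi)\big)+o(1).\tag{17}$$

For $M=\tilde\Psi(zI+\theta_T\tilde\Psi)^{-1}$, the right-hand side is $\xi_T+o(1)$. By Assumption 2, every limit point $s\ge0$ of $\xi_T$ then satisfies

$$\frac s{1+s}=c\int\frac{\lambda}{\lambda+z(1+s)}\,d\tilde H(\lambda).\tag{18}$$

The left-hand side is strictly increasing in $s$ and the right-hand side is nonincreasing. Thus, there is only one limit point, and $\xi_T\to s$.

Next, (17) with $M=I$ shows that $P^{-1}\mathbb E\operatorname{tr}G$ converges to the number $m$ given by $c(1-zm)=s/(1+s)$. By Lemma 2, $P^{-1}\operatorname{tr}G\to m$ in probability. The denominator in (9) equals $1/(c(1+s))>0$, so $\xi=s$ and $\alpha\to\theta$ in $L^2$.

*The limit of $\rho$.* As functions of $z$, the derivatives $\xi_T'=-T^{-1}\mathbb E\operatorname{tr}(G^2\tilde\Psi)$ and $\xi_T''=2T^{-1}\mathbb E\operatorname{tr}(G^3\tilde\Psi)$ are bounded on compact subsets of $(0,\infty)$, uniformly in $T$. As $\xi_T\to\xi$ pointwise, the Arzelà–Ascoli theorem shows that $\xi$ is differentiable and $\xi_T'\to\xi'$. By symmetry and $GSG=G-zG^2$,

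$$\mathbb E[\rho]=T^{-1}\mathbb E\operatorname{tr}(GSG\tilde\Psi)=\xi_T+z\,\xi_T'\to\nu.$$

Finally, $\rho=\alpha^2\cdot T^{-1}x^\intercal G_-\tilde\Psi G_-x$. The first factor is bounded and tends to $\theta^2$ in $L^2$. By Lemma 2, the second differs from a bounded deterministic sequence by $o(1)$ in $L^2$. Hence, $\operatorname{Var}\rho\to0$. □

This proof does not involve $\beta$, so Proposition 1 also holds in the setting of Proposition 2.

### A.2 Proof of Proposition 2

*Proof.* We have $\mathbb E[xy]=g$ and $\mathbb E[y^2]=\sigma^2$, and $y$ is bounded in $L^4$ by Lemma 1. The estimator minimizes $T^{-1}\sum_\tau(y_\tau-x_\tau^\intercal b)^2+z\|b\|^2$ over $b$. Comparison with $b=0$ gives $z\|\hat\beta\|^2\le T^{-1}\sum_\tau y_\tau^2$, and the same bound holds for $\hat\beta_-$. Hence, the norms of

$$\hat\beta,\qquad \hat\beta_-,\qquad u=\theta Gg,\qquad u_-=\theta G_-g,\qquad w=\hat\beta+u,\qquad w_-=\hat\beta_-+u_-$$

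are bounded in $L^4$. By (6) and (7),

$$u-u_-=-\frac1T\,Gx\,x^\intercal u_-,\qquad w-w_-=\frac1T\,Gx\,(y-x^\intercal w_-).\tag{19}$$

Let $v$ be any random vector that depends only on $Z_2,\dots,Z_T$ and whose norm is bounded in $L^4$. Conditioning on $v$ shows that $\mathbb E[y\,x^\intercal v]=\mathbb E[g^\intercal v]$ and, by Lemma 1, that $x^\intercal v$ is bounded in $L^4$. This has two consequences. First, both differences in (19) tend to zero in $L^2$, because $\|Gx\|/T\le(zT)^{-1/2}$ by (8). Second, $y\,x^\intercal G_-v$ is bounded in $L^2$, so $\alpha\to\theta$ and the Cauchy–Schwarz inequality give

$$\mathbb E[y\,x^\intercal Gv]=\mathbb E[\alpha\,y\,x^\intercal G_-v]=\mathbb E[u_-^\intercal v]+o(1).\tag{20}$$

*Mean of the expected return.* By (5), symmetry among the observations, and (20) with $v=g$,

$$\mathbb E[g^\intercal\hat\beta]=\mathbb E[y\,x^\intercal Gg]=\mathbb E[g^\intercal u]+o(1).\tag{21}$$

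*Mean of the leverage.* The vector $w$ is symmetric in the observations. Expand $\hat\beta$ with (5), and then apply (19) to $w$:

$$\begin{aligned}
\mathbb E[\hat\beta^\intercal\tilde\Psi w]&=\mathbb E[y\,x^\intercal G\tilde\Psi w]\\
&=\mathbb E[y\,x^\intercal G\tilde\Psi w_-]+\mathbb E[\rho\,y\,(y-x^\intercal w_-)]\\
&=\mathbb E[u_-^\intercal\tilde\Psi w_-]+\nu\,\big(\sigma^2-\mathbb E[g^\intercal w_-]\big)+o(1)\\
&=\mathbb E[u^\intercal\tilde\Psi w]+\nu\,\big(\sigma^2-2\,\mathbb E[g^\intercal u]\big)+o(1).
\end{aligned}\tag{22}$$

The third line uses (20) with $v=\tilde\Psi w_-$, and the facts that $\rho\to\nu$ in $L^2$ and $y(y-x^\intercal w_-)$ is bounded in $L^2$. The fourth uses (21) and the $L^2$ convergence of the differences in (19). Now subtract $\mathbb E[u^\intercal\tilde\Psi w]$ from both sides. Because

$$(\hat\beta-u)^\intercal\tilde\Psi w=\hat\beta^\intercal\tilde\Psi\hat\beta-u^\intercal\tilde\Psi u,$$

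the second expression in the proposition has mean $o(1)$.

*Variances.* Let $e=y-x^\intercal\hat\beta_-$. By (7),

$$\begin{aligned}
T\,(g^\intercal\hat\beta-g^\intercal\hat\beta_-)&=\alpha\,e\,x^\intercal G_-g,\\
T\,(\hat\beta^\intercal\tilde\Psi\hat\beta-\hat\beta_-^\intercal\tilde\Psi\hat\beta_-)&=2\alpha\,e\,x^\intercal G_-\tilde\Psi\hat\beta_-+\rho\,e^2.
\end{aligned}$$

The factors $\alpha$ and $\rho$ are bounded by (8), while $e$, $x^\intercal G_-g$, and $x^\intercal G_-\tilde\Psi\hat\beta_-$ are bounded in $L^4$. Thus, both right-hand sides are bounded in $L^2$. By (14), the variances of $g^\intercal\hat\beta$ and $\hat\beta^\intercal\tilde\Psi\hat\beta$ tend to zero. □

### A.3 Proof of Theorem 1

*Proof.* Proposition 2 holds for every bounded sequence of coefficients, so it holds uniformly over $\|\beta\|\le n$ for each fixed $n$. The random vector $\beta$ is independent of $(Z_t)_t$, and $\mathbb P(\|\beta\|>n)\le b_{*,P}/n^2$. Conditioning on $\beta$ therefore gives

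$$\begin{aligned}
g^\intercal\hat\beta&=\theta\,g^\intercal\mathbb E[G]\,g+o_{\mathbb P}(1),\\
\hat\beta^\intercal\tilde\Psi\hat\beta&=\nu\,\sigma^2+\theta^2g^\intercal\mathbb E[G\tilde\Psi G]\,g-2\nu\theta\,g^\intercal\mathbb E[G]\,g+o_{\mathbb P}(1).
\end{aligned}\tag{23}$$

Apply Lemma 1 to $U=(P/b_{*,P})^{1/2}\beta$. For deterministic $M$ with bounded norm, $\beta^\intercal M\beta$ has mean $b_{*,P}P^{-1}\operatorname{tr}M$ and variance $O(1/P)$. Take $M$ equal to $\Psi$, $\Psi\,\mathbb E[G]\,\Psi$, and $\Psi\,\mathbb E[G\tilde\Psi G]\,\Psi$ in turn. By Assumptions 2 and 3, in probability,

$$\sigma^2\to1+b_*\psi_{*,1},\qquad g^\intercal\mathbb E[G]\,g\to b_*c^{-1}\xi_\Psi,\qquad g^\intercal\mathbb E[G\tilde\Psi G]\,g\to b_*c^{-1}\eta_\Psi.$$

With (3) and (23), this proves (10) and (11).

For the second moment, apply (16) to $Z_t$ with the vectors $p$ and $r$ in (2). Because $p_ir_i=0$ for $i>P$,

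$$\Big|\,\mathbb E[(\hat\pi_tR_{t+1})^2\mid\hat\beta]-2(g^\intercal\hat\beta)^2-\sigma^2\hat\beta^\intercal\tilde\Psi\hat\beta\,\Big|\le(K+3)\,\hat\beta^\intercal\tilde\Psi\hat\beta\;\max_{i\le P}\,(\Psi^{1/2}\beta)_i^2.$$

The maximum tends to zero in probability, since Lemma 1 gives

$$\sum_{i\le P}\mathbb E[(\Psi^{1/2}\beta)_i^4]=O\Big(P^{-2}\sum_{i\le P}\Psi_{ii}^2\Big)=O(1/P).$$

This proves (12), and (13) follows from (4) by continuity. Because Proposition 2 gives convergence in $L^2$, the limits (10)–(12) also hold for expectations conditional on $\beta$ alone.

It remains to determine when $\mathcal V>0$. The innovations contribute the term $T^{-1}\sum_\tau Gx_\tau\epsilon_{\tau+1}$ to $\hat\beta$. Given $\beta$ and all $X_\tau,Y_\tau$, this term has mean zero and the rest of $\hat\beta$ is fixed. Hence, $\mathbb E[\hat\beta^\intercal\tilde\Psi\hat\beta\mid\beta]\ge\mathbb E[\rho]$, and so $\mathcal V\ge\mathcal L\ge\nu\ge0$. Put $k=z(1+\xi)$. Multiply (18), with $s=\xi$, by $k$ and differentiate in $z$ to obtain

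$$\nu=c\,(1+\nu)\int\frac{\lambda^2}{(\lambda+k)^2}\,d\tilde H(\lambda).$$

Thus, $\mathcal V>0$ unless $\tilde H$ is the point mass at zero. In that case $P^{-1}\operatorname{tr}\tilde\Psi\to0$, so $\xi$, $\nu$, $\xi_\Psi$, and $\eta_\Psi$ all vanish, and $\mathcal E=\mathcal V=0$. □
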